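\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\A}{\boldsymbol{A}}
\newcommand{\one}{\boldsymbol{1}}
\newcommand{\Emax}{E_{\mathrm{max}}}
\newcommand{\gOGP}{\gamma_{\mathrm{OGP}}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\renewcommand{\epsilon}{\varepsilon}

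\title{Large Average Subtensor Problem: Sharp Large-$p$ Correction to the Ground State and Limits of the Multi-OGP}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $M^*$ be the largest average of a $k\times\cdots\times k$ subtensor of an order-$p$, $N\times\cdots\times N$ tensor with i.i.d.\ standard normal entries. Hegade and K{\i}z{\i}lda\u{g} proved that $M^*$ is close to the random energy value $\Emax$ when $p$ is large. They also proved a multi Overlap Gap Property ($m$-OGP) above $\gamma_p\Emax$, where $\gamma_p\to0$. We determine how far these two results can be improved.

Suppose $k/N\to\alpha\in(0,1)$, and let $H$ be the entropy of a Bernoulli$(\alpha)$ variable. In the limit $N\to\infty$ followed by $p\to\infty$, we prove that with high probability
\[
1-\frac{M^*}{\Emax}=(1+o_p(1))\left(\frac{\alpha^p}{2}+\frac{\alpha\sqrt{1-\alpha}}{\sqrt{\pi p}\,H^{3/2}}\,e^{-pH/(4\alpha)}\right).
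\]
The first term comes from the mean of the whole tensor, and the second from exchanges of single slices. They trade dominance at $\alpha_*\approx0.946$.

For $k\to\infty$ with $k=o(N)$, we show that the $m$-OGP threshold, optimized over the fixed number $m$ of solutions and the overlap window, is $(1+o_p(1))\sqrt{(\log p)/p}\;\Emax$. This exceeds the value of the greedy algorithm by a factor that diverges with $p$. For matrices in the same regime, the threshold is exactly $\frac{5}{3\sqrt3}\Emax$, and it is already attained at $m=2$.
\end{abstract}

\tableofcontents

\section{Introduction}
Let $\A\in(\R^N)^{\otimes p}$ have i.i.d.\ $\cN(0,1)$ entries. The \emph{large average subtensor} problem of Hegade and K{\i}z{\i}lda\u{g}~\cite{HK} concerns the \emph{ground-state value} $M^*$ and its benchmark $\Emax$:
\[
M^*:=\max_{\substack{I_1,\dots,I_p\subset[N]\\|I_1|=\cdots=|I_p|=k}}\frac1{k^p}\sum_{i_1\in I_1,\dots,i_p\in I_p}A_{i_1,\dots,i_p},
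\qquad
\Emax:=\sqrt{\frac{2p}{k^p}\log\binom Nk}.
\]
If the $\binom Nk^p$ averages were independent, their maximum would be asymptotic to $\Emax$.

The linear regime $k=\Theta(N)$ was posed as a challenge for matrices in~\cite{BDN}. The main insight of~\cite{HK} is that it becomes accessible for tensors of large order: $(1-\epsilon)\Emax\le M^*\le\Emax$ with high probability (w.h.p.) once $p$ is large. The same paper establishes the multi Overlap Gap Property ($m$-OGP) above $\gamma_p\Emax$ for a sequence $\gamma_p\to0$. It compares this barrier with a greedy algorithm that reaches $\frac{2\sqrt p}{p+1}\Emax$ for small $k$.

Both statements say that a certain quantity vanishes as $p\to\infty$, and neither comes with a lower bound on that quantity. We therefore ask:
\begin{center}
\emph{How close is $M^*$ to $\Emax$, and how close can the $m$-OGP get to the greedy value?}
\end{center}
We answer the first question for $k/N\to\alpha\in(0,1)$ and large $p$. The relative error is exponentially small in $p$, and we find its exponent, its polynomial prefactor and its constant. We answer the second question for $1\ll k\ll N$, exactly when $p=2$ and asymptotically when $p\to\infty$.

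\subsection{Connections to the $p$-Spin Glass Model}
The indicators of $I_1,\dots,I_p$ are Boolean spins of $p$ species, and $\Emax$ is the ground state of the corresponding Random Energy Model (REM)~\cite{Der}. For the Ising $p$-spin model, Gross and M\'ezard~\cite{GM} and Gardner~\cite{Gar} studied the approach to the REM by non-rigorous methods. Gardner's expansion has corrections that are exponentially small in $p$. Talagrand~\cite{Tal} proved that the critical temperature is exponentially close to its REM value.

The subtensor problem has two further features. First, its covariance is a non-convex function of the $p$ overlaps. Issa~\cite{Iss} and Bates and Sohn~\cite{BS} bound balanced models of this kind from below by single-species models, and we borrow their comparison. Second, Boolean spins are not centered: two typical sets share a fraction $\alpha$ of their elements. This produces a correction with no counterpart in the pure Ising model.

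\subsection{Prior Work}
For matrices and small $k$, Bhamidi, Dey and Nobel~\cite{BDN} analyzed the maximum and the number of local maxima. In the linear regime, replica predictions for matrices appear in~\cite{EKPZ}, and Stojnic~\cite{Sto} recently proved upper bounds for $p=2$. Replica predictions for tensors, focused on $k\ll N$, appear in~\cite{EMPZ}. For $k=\Theta(N)$ and large $p$, the best explicit estimate we know is that of~\cite{HK}. Its proof needs $p$ of order at least $\epsilon^{-2}$ to reach accuracy $\epsilon$.

Gamarnik and Li~\cite{GL} introduced the greedy algorithm for matrices, and found an overlap gap for pairs above $\frac5{3\sqrt3}\Emax$. First-moment estimates for more solutions and for tensors are given in~\cite{EMPZ}, which leaves the true (quenched) threshold open. Bhamidi, Gamarnik and Gong~\cite{BGG} used a branching OGP to prove that $\frac{2\sqrt p}{p+1}\Emax$ is optimal for online algorithms when $k\to\infty$ and $k=N^{o(1)}$. For the Ising model, the onset of the $m$-OGP for fixed $m$ and large $p$ is determined in~\cite{Kiz}.

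\section{Overview of Our Results}
The order $p\ge2$ is held fixed while $N\to\infty$. Each result uses one of the following assumptions.
\begin{assumption}[Linear size]\label{as:lin}
$k/N\to\alpha$ for some $\alpha\in(0,1)$.
\end{assumption}
\begin{assumption}[Sublinear size]\label{as:sub}
$k\to\infty$ and $k=o(N)$.
\end{assumption}

\paragraph{Ground-State Value} Put
\[
H:=-\alpha\log\alpha-(1-\alpha)\log(1-\alpha),\qquad \kappa(\alpha):=\min\Bigl\{\log\frac1\alpha,\ \frac{H}{4\alpha}\Bigr\}.
\]
\begin{theorem}[Informal, see Theorem~\ref{thm:gs} and Corollary~\ref{cor:gs}]
Under Assumption~\ref{as:lin} and for large $p$, the relative error $1-M^*/\Emax$ is w.h.p.\ equal to an explicit quantity $\Delta_p=e^{-\kappa(\alpha)p+O(\log p)}$, up to a factor $1+e^{-\Omega(p)}$. As $\epsilon\to0$, the order needed for accuracy $\epsilon$ is asymptotic to $\log(1/\epsilon)/\kappa(\alpha)$.
\end{theorem}
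Thus the order required in~\cite{HK} can be reduced from polynomial to logarithmic in $1/\epsilon$, and no further.

\paragraph{Overlap Gap Property} Let $\gOGP(p)\Emax$ be the lowest level at which the $m$-OGP holds for some fixed $m$ and some overlap window.
\begin{theorem}[Informal, see Theorem~\ref{thm:ogp}]
Under Assumption~\ref{as:sub}, $\gOGP(p)>\frac{2\sqrt p}{p+1}$ for every $p\ge2$. Moreover, $\gOGP(2)=\frac5{3\sqrt3}$, and $\gOGP(p)\sim\sqrt{(\log p)/p}$ as $p\to\infty$.
\end{theorem}
The $m$-OGP is called asymptotically sharp in~\cite{HK} because the difference between the two thresholds tends to zero. Their ratio, however, grows like $\frac12\sqrt{\log p}$. This loss belongs to the $m$-OGP itself, so a better moment calculation cannot remove it.

\paragraph{Notation} Logarithms are natural, $Q(t):=\P[\cN(0,1)\ge t]$, and $\|\cdot\|_2$ is the Euclidean or spectral norm. We write $\cI=(I_1,\dots,I_p)$ for a tuple of $k$-subsets of $[N]$ and $\one_\cI$ for the indicator tensor of $I_1\times\cdots\times I_p$. Set $\Phi_\cI:=k^{-p/2}\ip{\A}{\one_\cI}$. Then
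\begin{equation}\label{eq:cov}
M^*=k^{-p/2}\max_\cI\Phi_\cI,\qquad \E[\Phi_\cI\Phi_{\cI'}]=\prod_{s\le p}q_s,\qquad q_s:=\frac{|I_s\cap I_s'|}{k}.
\end{equation}

\section{Ground-State Value}
Define
\begin{equation}\label{eq:R}
R(\mu):=\min_{t\in\R}\bigl\{\alpha Q(\mu-t)+(1-\alpha)Q(t)\bigr\},\qquad
\mu_p:=\sqrt{\frac{2pH}{\alpha}},\qquad
\Delta_p:=\frac{\alpha^p}{2}+\frac{R(\mu_p)}{2H}.
\end{equation}
For $\mu>0$, $R(\mu)$ is the Bayes error for telling $\cN(\mu,1)$ from $\cN(0,1)$ when the former has prior probability $\alpha$.

\begin{theorem}\label{thm:gs}
Under Assumption~\ref{as:lin}, there are $c>0$ and $P\in\mathbb N$, depending only on $\alpha$, such that for every fixed $p\ge P$,
\[
\P\left[\,\Bigl|1-\frac{M^*}{\Emax}-\Delta_p\Bigr|\le e^{-cp}\Delta_p\right]\ge1-e^{-\Omega(N)}.
\]
Furthermore, as $p\to\infty$,
\begin{equation}\label{eq:explicit}
\Delta_p=\frac{\alpha^p}{2}+\Bigl(1+O\bigl(\tfrac1p\bigr)\Bigr)\frac{\alpha\sqrt{1-\alpha}}{\sqrt{\pi p}\,H^{3/2}}\exp\Bigl(-\frac{pH}{4\alpha}\Bigr).
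\end{equation}
\end{theorem}

\begin{corollary}\label{cor:gs}
Suppose Assumption~\ref{as:lin} holds.
\begin{itemize}
\item[(a)] The equation $(1-\alpha)\log(1-\alpha)=3\alpha\log\alpha$ has a unique root $\alpha_*\approx0.946$ in $(0,1)$. As $p\to\infty$, the second term of~\eqref{eq:explicit} dominates if $\alpha<\alpha_*$, and the first dominates if $\alpha\ge\alpha_*$.
\item[(b)] Let $P^*(\epsilon)$ be the least integer such that $M^*\ge(1-\epsilon)\Emax$ w.h.p.\ for every $p\ge P^*(\epsilon)$. Then $P^*(\epsilon)\sim\log(1/\epsilon)/\kappa(\alpha)$ as $\epsilon\to0$.
\end{itemize}
\end{corollary}

\begin{remark}
Since $\kappa(\alpha)\to0$ as $\alpha\to1$, the order $P^*$ cannot be chosen independently of $\alpha$. The threshold written $P^*(\epsilon)$ in~\cite{HK} must therefore be read as depending also on the density, as the constants in its proof do.
\end{remark}

\subsection{Proof Overview for Theorem~\ref{thm:gs}}
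\paragraph{Two Sources of Error} The mean of the whole tensor carries a fraction $\alpha^p$ of the variance of $\Phi_\cI$. It moves all subtensors together, so it does not help the maximum. This gives the first term of $\Delta_p$.

Next, condition a subtensor to have an average near $\Emax$. The normalized sum along a slice then looks like $\cN(\mu_p,1)$ for a selected index and like $\cN(0,1)$ for an unselected one. At a maximizer, these two samples must be perfectly separated in every mode. This has probability about $e^{-NR(\mu_p)}$ per mode, so the entropy per mode drops from $NH$ to $N(H-R(\mu_p))$. This gives the second term. The upper bound on $M^*$ is accordingly a first-moment count of local maxima, in the spirit of~\cite{GM,BDN}.

\paragraph{Changing the Covariance} The main difficulty is to show that nothing else is lost. The argument of~\cite{HK} repairs a failed second moment by concentration, following Frieze~\cite{Fri}. That repair turns a second-moment ratio $e^{\eta N}$ into an error of order $\sqrt\eta$, which is too costly here. We instead make the ratio bounded.

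One obstacle is the random external field created by the non-centered spins. Its variance is $p(1-\alpha)\alpha^{p-1}$, which is much larger than $\alpha^p$, so it cannot be discarded. Lemma~\ref{lem:cov} moves this variance into a quartic interaction, together with the variance of the quadratic and cubic terms. A tiny share of the higher-order variance is moved there as well. This keeps the comparison in the right direction while losing only $(1+o_p(1))\alpha^p$ of the variance.

\paragraph{A Truncated Second Moment} In the new model we count sets whose local fields are separated by a small margin (Proposition~\ref{prop:lower}). This is a discrete relative of the second moment over critical points in~\cite{Sub}. The margin excludes very close pairs, and the energy excludes moderately close pairs. For all other pairs, the covariance is so flat that hypercontractivity nearly decouples the two events.

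\section{Limits of the Overlap Gap Property}
We use the definition of~\cite{HK}, without its restriction to overlaps above $1/2$.
\begin{definition}
Let $m\ge2$, $0<\nu_1<\nu_2<1$, $\gamma>0$ and $\cJ\subset[0,\pi/2]$. Let $\A^{(1)},\dots,\A^{(m)}$ be independent copies of $\A$. The set $S_\gamma(m,\nu_1,\nu_2,\cJ)$ consists of all $(\cI^{(1)},\dots,\cI^{(m)})$ such that:
\begin{itemize}
\item[(a)] $|I_s^{(\ell)}\cap I_s^{(\ell')}|/k\in[\nu_1,\nu_2]$ for all $s\le p$ and $\ell\ne\ell'$;
\item[(b)] for each $\ell$, there is $\tau_\ell\in\cJ$ such that $\cos(\tau_\ell)\A+\sin(\tau_\ell)\A^{(\ell)}$ has average at least $\gamma\Emax$ on $\cI^{(\ell)}$.
\end{itemize}
Let $\gOGP(p)$ be the infimum of those $\gamma$ for which $S_\gamma(m,\nu_1,\nu_2,\{0\})$ is empty w.h.p.\ for some fixed $m,\nu_1,\nu_2$.
\end{definition}
For $\nu\in[0,1]$, put
\[
\Gamma(\nu):=\nu^{\frac{p+1}2}+\sqrt{(1-\nu)(1-\nu^p)},\qquad
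\Gamma_m(\nu):=\sqrt{\frac{\bigl(1+(m-1)(1-\nu)\bigr)\bigl(1+(m-1)\nu^p\bigr)}{m}}.
\]
\begin{theorem}\label{thm:ogp}
Suppose Assumption~\ref{as:sub} holds. Fix $p,m\ge2$ and $\nu\in(0,1)$.
\begin{itemize}
\item[(a)] If $\gamma<\Gamma(\nu)$, $\nu_1<\nu<\nu_2$ and $0\in\cJ$, then $S_\gamma(m,\nu_1,\nu_2,\cJ)\ne\varnothing$ w.h.p.
\item[(b)] If $\gamma>\Gamma_m(\nu)$, there are $\nu_1<\nu<\nu_2$ and $c>0$ such that $S_\gamma(m,\nu_1,\nu_2,\cJ)=\varnothing$ w.h.p.\ whenever $|\cJ|\le\binom Nk^c$.
\item[(c)] Consequently $\gOGP(p)>\frac{2\sqrt p}{p+1}$. For $p=2$, $\gOGP(2)=\frac5{3\sqrt3}$, and this is attained with $m=2$. As $p\to\infty$, $\gOGP(p)\sim\sqrt{(\log p)/p}$.
\end{itemize}
\end{theorem}

\paragraph{Proof Sketch} For (a), we choose an optimal core of side $\nu k$ and complete it optimally in $m$ disjoint ways. This is a two-level version of the trees that are forbidden in~\cite{BGG}, used here as a construction. Part (b) is the usual first-moment bound, as in~\cite{GL,EMPZ,HK}; we include it to show that (a) is tight in the two cases of (c).

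\begin{remark}
For matrices, the threshold of~\cite{GL} for pairs is thus the threshold for every $m$. Malatesta and Perrupato~\cite{MP} recently predicted by the replica method that the $m$-OGP threshold of the symmetric binary perceptron stops improving at a finite $m$. Theorem~\ref{thm:ogp} proves this phenomenon for the submatrix problem.
\end{remark}

\section{Open Questions and Future Work}
Theorem~\ref{thm:gs} requires $p\ge P(\alpha)$, and does not evaluate the ground state for small $p$. It would also be interesting to know the true size of its remainder. For each fixed $p\ge3$, Theorem~\ref{thm:ogp} only places $\gOGP(p)$ between $\min_\nu\Gamma(\nu)$ and $\inf_{m,\nu}\Gamma_m(\nu)$. We expect the lower value to be correct. Finally, we have not determined the $m$-OGP threshold when $k=\Theta(N)$.

\section{Proofs}
\subsection{Auxiliary Results}
We use four classical facts. For the first two, see~\cite[Chapter 2]{AT}.

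\paragraph{Sudakov--Fernique} Let $X,X'$ be centered Gaussian processes on a finite set. If $\E(X_s-X_t)^2\le\E(X'_s-X'_t)^2$ for all $s,t$, then $\E\max X\le\E\max X'$.

\paragraph{Borell--TIS} Let $X$ be a centered Gaussian process on a finite set, with variances at most one. For $u>0$, each of the events $\pm(\max X-\E\max X)\ge u$ has probability at most $e^{-u^2/2}$.

\paragraph{Hypercontractivity~\cite{Nel}} Let $U,U'$ be jointly Gaussian vectors, each with law $\cN(0,\mathrm{Id})$, and suppose $\|\E[UU'^{\top}]\|_2\le\rho\le1$. Then for all Borel sets $B,B'$,
\begin{equation}\label{eq:hyper}
\P[U\in B,\,U'\in B']\le\bigl(\P[U\in B]\,\P[U'\in B']\bigr)^{1/(1+\rho)}.
\end{equation}
(A singular value decomposition reduces this to independent pairs of coordinates with correlations in $[0,\rho]$.)

\paragraph{Hoeffding~\cite{Hoe}} If $I$ is a fixed $k$-subset of $[N]$ and $I'$ is a uniformly random one, then $\P\bigl[\bigl||I\cap I'|-k^2/N\bigr|\ge t\bigr]\le2e^{-2t^2/k}$ for $t>0$.

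\subsection{Proof of Theorem~\ref{thm:gs}}\label{sec:pfgs}
\paragraph{Conventions} In Sections~\ref{sec:pfgs}--\ref{sec:pfprop} we write $\alpha$ for $k/N$. This is harmless, since all estimates are locally uniform in $\alpha$ and $\Delta_p$ is continuous in $\alpha$. We take $p$ large in terms of $\alpha$, and then $N$ large in terms of $\alpha$ and $p$. Set
\[
c_0:=\min\Bigl\{\frac{\kappa(\alpha)}{11},\frac{(1-\alpha)H}{256}\Bigr\},\qquad w:=e^{-c_0p},\qquad \lambda:=\sqrt{2pNH}.
\]
We write $\tO(f)$ for a quantity bounded in absolute value by $Cp^Cf$, where $C$ depends only on $\alpha$. Recall that $\binom Nk=e^{NH+o(N)}$ and $\binom Nk\le e^{NH}$. In particular, $k^{p/2}\Emax=(1+o(1))\lambda$. It therefore suffices to show that, with probability $1-e^{-\Omega(N)}$,
\begin{equation}\label{eq:goal}
\max_\cI\Phi_\cI=\lambda\bigl(1-(1+\tO(w))\Delta_p\bigr).
\end{equation}
The theorem then holds with $c=c_0/2$.

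\paragraph{The Function $R$} Differentiation shows that the minimum in~\eqref{eq:R} is attained at
\[
t(\mu)=\frac\mu2+\frac1\mu\log\frac{1-\alpha}{\alpha}.
\]
Since $Q(t)=(1+O(t^{-2}))e^{-t^2/2}/(t\sqrt{2\pi})$ as $t\to\infty$,
\[
R(\mu)=\bigl(1+O(\mu^{-2})\bigr)\frac{4\sqrt{\alpha(1-\alpha)}}{\mu\sqrt{2\pi}}\,e^{-\mu^2/8}.
\]
Taking $\mu=\mu_p$ gives~\eqref{eq:explicit}. If $|\mu-\mu_p|\le w$, then $t(\mu)$ and $\mu-t(\mu)$ are within $O(w)$ of their values at $\mu_p$. Also, $|(\log Q)'(t)|\le1+t$ for $t\ge0$. Together with $c_0\le\kappa(\alpha)/11$, this yields
\begin{equation}\label{eq:small}
R(\mu)=(1+\tO(w))R(\mu_p)\le w^{10}\quad\text{for }|\mu-\mu_p|\le w,\qquad\text{and}\qquad\alpha^p\le w^{10}.
\end{equation}

\paragraph{Upper Bound: Local Maxima} Fix $\cI$. For $s\le p$ and $i\in[N]$, define the local field
\[
h_{s,i}:=k^{-\frac{p-1}2}\sum_{i_t\in I_t,\ t\ne s}A_{i_1,\dots,i_{s-1},i,i_{s+1},\dots,i_p}.
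\]
Let $L_\cI$ be the event that $\min_{i\in I_s}h_{s,i}\ge\max_{j\notin I_s}h_{s,j}$ for every $s$. It holds at a maximizer, since otherwise exchanging two indices would increase $\Phi_\cI$.

Let $\one$ be the all-ones tensor, and put
\[
Z:=N^{-p/2}\ip{\A}{\one},\qquad
\boldsymbol u:=k^{-p/2}\one_\cI-\alpha^{p/2}N^{-p/2}\one,\qquad
\widetilde\Phi_\cI:=\ip{\A}{\boldsymbol u}=\Phi_\cI-\alpha^{p/2}Z.
\]
Then $\ip{\boldsymbol u}{\boldsymbol u}=1-\alpha^p$, and $\Phi$ and $\widetilde\Phi$ have the same maximizers. Exponential tilting gives, for every $x$,
\begin{equation}\label{eq:tilt}
\P[L_\cI,\ \widetilde\Phi_\cI\ge x]\le\exp\Bigl(-\lambda x+\frac{\lambda^2}2(1-\alpha^p)\Bigr)\,\P[\A+\lambda\boldsymbol u\in L_\cI].
\end{equation}
The event $L_\cI$ is unchanged when a constant is added to all entries. Adding $\lambda k^{-p/2}\one_\cI$ raises $h_{s,i}$ by $\lambda/\sqrt k=\mu_p$ if $i\in I_s$, and leaves it unchanged otherwise. Hence the last probability in~\eqref{eq:tilt} equals $\P[\bigcap_sL_s(\mu_p)]$, where
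\[
L_s(\mu):=\Bigl\{\mu+\min_{i\in I_s}h_{s,i}\ge\max_{j\notin I_s}h_{s,j}\Bigr\}.
\]
For one mode $s$, the $N$ fields are i.i.d.\ standard normal. Take a union bound over the index of the largest outside field, and condition on its value $t$. This gives
\begin{equation}\label{eq:onemode}
\P[L_s(\mu)]\le N\sup_t\bigl(1-Q(\mu-t)\bigr)^k\bigl(1-Q(t)\bigr)^{N-k-1}\le3Ne^{-NR(\mu)}.
\end{equation}

Different modes are dependent only through $\Phi_\cI$. To see this, put $\hat h_{s,i}:=h_{s,i}-\Phi_\cI/\sqrt k$ for $i\in I_s$. For $s\ne t$, $i\in I_s$ and $j\in I_t$, we have $\E[h_{s,i}h_{t,j}]=1/k$ and $\E[h_{s,i}\Phi_\cI]=1/\sqrt k$. So the $p$ vectors $(\hat h_{s,i})_{i\in I_s}$ and the variable $\Phi_\cI$ are mutually independent. The outside fields use pairwise disjoint sets of entries, none of them in $I_1\times\cdots\times I_p$. It follows that the events
\[
K_s:=\Bigl\{\mu_p+w+\min_{i\in I_s}\hat h_{s,i}\ge\max_{j\notin I_s}h_{s,j}\Bigr\},\qquad s\le p,
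\]
are independent of one another and of $\Phi_\cI$.

Now $K_s\cap\{\Phi_\cI\ge0\}\subset L_s(\mu_p+w)$, so $\P[K_s]\le2\P[L_s(\mu_p+w)]$. Also $L_s(\mu_p)\cap\{\Phi_\cI\le w\sqrt k\}\subset K_s$. By~\eqref{eq:onemode} and~\eqref{eq:small},
\[
\P\Bigl[\bigcap_sL_s(\mu_p)\Bigr]\le(6N)^pe^{-pNR(\mu_p+w)}+e^{-\alpha Nw^2/2}\le e^{-pNR(\mu_p+w)+o(N)}.
\]
Put $\Delta':=\alpha^p/2+R(\mu_p+w)/(2H)$, so that $\Delta'=(1+\tO(w))\Delta_p$. Sum~\eqref{eq:tilt} over the at most $e^{\lambda^2/2}$ tuples, with $x=\lambda(1-(1-w)\Delta')$. Since $pN=\lambda^2/(2H)$, we obtain
\[
\P\Bigl[\max_\cI\widetilde\Phi_\cI\ge\lambda\bigl(1-(1-w)\Delta'\bigr)\Bigr]\le e^{-w\Delta'\lambda^2+o(N)}=e^{-\Omega(N)}.
\]
Finally, $|Z|\le w\Delta_p\lambda$ with probability $1-e^{-\Omega(N)}$. This proves the upper bound in~\eqref{eq:goal}.

\paragraph{Lower Bound: Reduction to One Species} To a $k$-subset $I$, associate the unit vector
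\[
y_I:=\frac{\one_I-\alpha(1,\dots,1)}{\sqrt{N\alpha(1-\alpha)}}\in\R^N.
\]
If $r=\ip{y_I}{y_{I'}}$, then $|I\cap I'|/k=\alpha+(1-\alpha)r$. Let $\xi(r):=(\alpha+(1-\alpha)r)^p$.

\begin{lemma}\label{lem:cov}
For large $p$, there is a polynomial $\omega(r)=\sum_{j=4}^p\omega_jr^j$ with $\omega_j\ge0$ and $\omega(1)=1$ that has the following properties.
\begin{itemize}
\item[(a)] With $\sigma^2:=1-(1+w)\alpha^p$, we have $\sigma^2(1-\omega(r))\le1-\xi(r)$ for all $r\in[-1,1]$.
\item[(b)] $D:=\omega'(1)=(1-\alpha)p+\tO(w^2)$.
\item[(c)] $1-\omega(1-\delta)\ge\frac{1-\alpha}4\min\{p\delta,1\}$ for all $\delta\in[0,1]$.
\item[(d)] For each fixed $\delta_0\in(0,1)$, there is a sequence $\epsilon_p\to0$ such that $|\omega(r)|$, $|\omega'(r)|$ and $|\omega''(r)|$ are at most $\epsilon_pr^2$ whenever $\max\{-1,-\frac\alpha{1-\alpha}\}\le r\le1-\delta_0$.
\end{itemize}
\end{lemma}

Let $\Psi(y):=\sum_j\sqrt{\omega_j}\,\ip{\boldsymbol W_j}{y^{\otimes j}}$, where the $\boldsymbol W_j$ are independent order-$j$ tensors with i.i.d.\ $\cN(0,1)$ entries. Then $\E[\Psi(y)\Psi(y')]=\omega(\ip y{y'})$ for all $y,y'\in\R^N$.

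\begin{proposition}\label{prop:lower}
For large $p$ and $N$,
\[
\E\max_{|I|=k}\Psi(y_I)\ge\sqrt{2N\bigl(H-(1+\tO(w))R(\mu_p)\bigr)}-2.
\]
\end{proposition}

We prove these two statements in the next subsections, and first finish the theorem. Let $\Psi_1,\dots,\Psi_p$ be independent copies of $\Psi$, and set $X_\cI:=\sigma p^{-1/2}\sum_s\Psi_s(y_{I_s})$. With $q_s$ as in~\eqref{eq:cov}, Lemma~\ref{lem:cov}(a) and the AM--GM inequality give
\[
\E(X_\cI-X_{\cI'})^2\le\frac2p\sum_s(1-q_s^p)\le2\Bigl(1-\prod_sq_s\Bigr)=\E(\Phi_\cI-\Phi_{\cI'})^2.
\]
The AM--GM step is the comparison of~\cite{Iss,BS}. By Sudakov--Fernique and Proposition~\ref{prop:lower},
\[
\E\max_\cI\Phi_\cI\ge\sigma\sqrt p\;\E\max_I\Psi(y_I)
\ge\lambda\sqrt{\bigl(1-(1+w)\alpha^p\bigr)\Bigl(1-(1+\tO(w))\frac{R(\mu_p)}H\Bigr)}-2\sqrt p.
\]
By~\eqref{eq:small}, the right side equals $\lambda(1-(1+\tO(w))\Delta_p)$ for large $N$. Borell--TIS with $u=w\Delta_p\lambda$ gives the lower bound in~\eqref{eq:goal}. \qed

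\subsection{Proof of Lemma~\ref{lem:cov}}
Write $\xi(r)=\sum_{j=0}^pb_jr^j$, where $b_j=\binom pj(1-\alpha)^j\alpha^{p-j}$. These coefficients sum to one, and $b_0=\alpha^p$. Put
\[
\beta:=b_1+b_2+b_3=\tO(\alpha^p),\qquad a:=w^2\sum_{j\ge4}b_j+\beta-w\alpha^p.
\]
By~\eqref{eq:small}, for large $p$ we have $0\le a\le2w^2$ and $\sum_{j\ge5}b_j\ge\frac12$. Define
\[
\zeta(r):=(1-w^2)\sum_{j\ge4}b_jr^j+ar^4.
\]
Then $\zeta(1)=\sigma^2$, and we set $\omega:=\zeta/\sigma^2$.

\paragraph{Part (a)} Expanding the definitions gives
\[
\bigl(1-\xi(r)\bigr)-\bigl(\zeta(1)-\zeta(r)\bigr)=w\alpha^p(1-r^4)-\sum_{j=1}^3b_j(r^j-r^4)+w^2\sum_{j\ge5}b_j(r^4-r^j).
\]
Let $u=|r|$. We have $1-r^4\ge1-u$. For $1\le j\le3$, we have $r^j-r^4\le u-u^4\le3u(1-u)$. For $j\ge5$, we have $r^4-r^j\ge u^4(1-u)$. So the display is at least
\[
(1-u)\Bigl(w\alpha^p-3\beta u+\tfrac12w^2u^4\Bigr).
\]
If $u^3\ge6\beta/w^2$, the last term is at least $3\beta u$. Otherwise, \eqref{eq:small} gives
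\[
3\beta u\le3\beta(6\beta/w^2)^{1/3}=\alpha^p\,\tO(w^{8/3})\le w\alpha^p.
\]
In both cases the expression is nonnegative.

\paragraph{Part (b)} This follows from $\sum_jjb_j=(1-\alpha)p$, from $0\le a\le2w^2$, and from~\eqref{eq:small}.

\paragraph{Part (c)} Let $r=1-\delta\in[0,1]$. Then
\[
1-\omega(r)\ge\zeta(1)-\zeta(r)\ge(1-w^2)\sum_{j\ge4}b_j(1-r^j)\ge(1-w^2)\bigl(1-\xi(r)-3\beta\delta\bigr).
\]
Moreover, $1-\xi(r)\ge1-e^{-(1-\alpha)p\delta}\ge\frac{1-\alpha}2\min\{p\delta,1\}$. Since $\delta\le\min\{p\delta,1\}$ and $\beta,w\to0$, the claim follows.

\paragraph{Part (d)} On the stated interval, $0\le\alpha+(1-\alpha)r\le1-(1-\alpha)\delta_0$. Hence
\[
|\omega^{(4)}(r)|\le\sigma^{-2}\Bigl(p^4\bigl(1-(1-\alpha)\delta_0\bigr)^{p-4}+48w^2\Bigr)=:\epsilon_p,
\]
and $\epsilon_p\to0$. The interval contains $0$, where $\omega$ and its first three derivatives vanish. Taylor's theorem and $|r|\le1$ complete the proof. \qed

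\subsection{Proof of Proposition~\ref{prop:lower}}\label{sec:pfprop}
\paragraph{Local Fields} Differentiating the covariance of $\Psi$ shows that, with $r=\ip y{y'}$,
\begin{equation}\label{eq:grad}
\E[\nabla\Psi(y)\Psi(y')]=\omega'(r)y',\qquad
\E[\nabla\Psi(y)\nabla\Psi(y')^\top]=\omega'(r)\,\mathrm{Id}+\omega''(r)\,y'y^\top.
\end{equation}
Let $\Pi_I$ be the orthogonal projection onto $y_I^\perp$. Let $(z_I)$ be i.i.d.\ standard normal variables, independent of $\Psi$. Define
\[
g_I:=D^{-1/2}\,\Pi_I\nabla\Psi(y_I)+z_Iy_I\in\R^N.
\]
By~\eqref{eq:grad}, $U_I:=(\Psi(y_I),g_I)$ is a standard Gaussian vector in $\R^{N+1}$.

\paragraph{Good Sets} Put $t_0:=t(\mu_p-w)$ and $t_1:=\mu_p-w-t_0$, and define
\[
\hat R:=-\alpha\log(1-Q(t_1))-(1-\alpha)\log(1-Q(t_0)),\qquad E:=\sqrt{2N\bigl(H-(1+w)\hat R\bigr)}.
\]
By~\eqref{eq:small}, $\hat R=(1+\tO(w))R(\mu_p)\le2w^{10}$. Let $G_I$ be the event that all of the following hold:
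\begin{itemize}
\item[(i)] $E\le\Psi(y_I)\le E+1/N$;
\item[(ii)] $g_I(i)\ge-t_1$ for all $i\in I$, and $g_I(j)\le t_0$ for all $j\notin I$;
\item[(iii)] $\ip{g_I}{y_I}\le w^2\sqrt N$.
\end{itemize}
Condition (i) has probability $e^{-E^2/2+o(N)}$ and is independent of the other two. Condition (ii) has probability exactly $e^{-N\hat R}$. Condition (iii) fails with probability at most $e^{-Nw^4/2}\le\frac12e^{-N\hat R}$. By symmetry $\P[G_I]$ does not depend on $I$, and
\begin{equation}\label{eq:first}
\P[G_I]=e^{-E^2/2-N\hat R+o(N)}=e^{-NH+Nw\hat R+o(N)}.
\end{equation}
Let $Y$ count the sets $I$ for which $G_I$ holds. For large $N$, \eqref{eq:first} gives $\E Y\ge1$ and $\P[G_I]\ge e^{-NH}$. We will show that $\E[Y^2]\le6(\E Y)^2$.

\paragraph{A Counting Estimate} Fix $I$. For $I'\ne I$, write $y=y_I$, $y'=y_{I'}$, $r=\ip y{y'}$ and
\[
d:=|I\setminus I'|,\qquad\delta:=1-r=\frac d{N\alpha(1-\alpha)}\ge\frac4N.
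\]
When $\delta\le1$, the number of sets $I'$ with this value of $\delta$ is
\begin{equation}\label{eq:count}
\binom kd\binom{N-k}d\le\Bigl(\frac{eN}d\Bigr)^{2d}\le\exp\Bigl(2N\delta\log\frac2\delta\Bigr).
\end{equation}
The last step uses that $v=\alpha(1-\alpha)\le\frac14$ satisfies $v\log(e/v)\le\log2$. Put $c_1:=(1-\alpha)H/16$. Choose $\delta_0\in(0,\frac12)$, depending only on $\alpha$, such that $2\delta_0\log(2/\delta_0)\le c_1/2$. We treat three ranges of $\delta$.

\paragraph{Close Pairs: $0<\delta\le w^3$} By~\eqref{eq:grad}, given $U_I$ the variable $\Psi(y')$ is Gaussian with mean and variance
\[
\bar\Psi=\omega(r)\Psi(y)+\frac{\omega'(r)}{\sqrt D}\ip{g_I}{y'-ry},\qquad
V=1-\omega(r)^2-\frac{\omega'(r)^2}{D}(1-r^2).
\]
The polynomial $\omega$ has degree at most $p$, and its coefficients are nonnegative and sum to one. So it is convex on $[0,1]$, with $D\le p$ and $\omega''\le p^2$ there. Therefore $\omega(r)\ge1-D\delta\ge0$ and $\omega'(r)\ge D-p^2\delta\ge2$. It follows that
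\begin{equation}\label{eq:var}
V\le2D\delta-(D-2p^2\delta)(2\delta-\delta^2)\le5p^2\delta^2.
\end{equation}
Suppose $G_I$ holds. We have $y'-ry=(y'-y)+\delta y$, and $I'$ is obtained from $I$ by $d$ exchanges. So (ii) and (iii) give
\[
\ip{g_I}{y'-ry}\le\frac{d(t_0+t_1)}{\sqrt{N\alpha(1-\alpha)}}+\delta w^2\sqrt N
=\delta\sqrt N\Bigl(\sqrt{\alpha(1-\alpha)}\,(\mu_p-w)+w^2\Bigr).
\]
By convexity, $1-\omega(r)\ge\delta\omega'(r)$. Together with (i), this yields
\begin{equation}\label{eq:gap}
E-\bar\Psi\ge\delta\sqrt N\,\omega'(r)\left[\frac E{\sqrt N}-\frac{\sqrt{\alpha(1-\alpha)}\,(\mu_p-w)+w^2}{\sqrt D}\right]-\frac1N.
\end{equation}
Here the leading terms cancel. Indeed, $E/\sqrt N=\sqrt{2H}+\tO(w^{10})$, while Lemma~\ref{lem:cov}(b) gives
\[
\mu_p\sqrt{\frac{\alpha(1-\alpha)}D}=\sqrt{\frac{2H(1-\alpha)p}{D}}=\sqrt{2H}+\tO(w^2).
\]
The bracket in~\eqref{eq:gap} thus equals $w\sqrt{\alpha(1-\alpha)/D}+\tO(w^2)$, which is at least $w/p$ for large $p$. Since $\omega'(r)\ge2$ and $\delta\ge4/N$, we get $E-\bar\Psi\ge\delta\sqrt N\,w/p$ for large $N$. By~\eqref{eq:var},
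\[
\P[G_{I'}\mid G_I]\le\P[\Psi(y')\ge E\mid G_I]\le\exp\Bigl(-\frac{Nw^2}{10p^4}\Bigr).
\]
By~\eqref{eq:count}, this range contains at most $N\exp(N\tO(w^3))$ sets. Hence $\sum_{I'}\P[G_{I'}\mid G_I]\le1$ over this range, for large $p$ and $N$.

\paragraph{Intermediate Pairs: $w^3<\delta\le\delta_0$} The sum $\Psi(y)+\Psi(y')$ has variance $2(1+\omega(r))$. So $\P[G_I\cap G_{I'}]\le\exp(-E^2/(1+\omega(r)))$. We have
\[
\frac1{1+\omega(r)}-\frac12\ge\frac{1-\omega(r)}4\qquad\text{and}\qquad E^2\ge NH.
\]
By~\eqref{eq:first} and Lemma~\ref{lem:cov}(c),
\[
\P[G_{I'}\mid G_I]\le\exp\bigl(-c_1N\min\{p\delta,1\}+N\hat R+o(N)\bigr).
\]
The choice of $\delta_0$ gives $2\delta\log(2/\delta)\le c_1/2$. Since $\delta>w^3$, we also have $\log(2/\delta)\le4c_0p$, so $2\delta\log(2/\delta)\le8c_0p\delta\le c_1p\delta/2$. Thus the count~\eqref{eq:count} is at most $\exp(\frac12c_1N\min\{p\delta,1\})$. Summing over the at most $N$ values of $\delta$ in this range,
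\[
\sum_{I'}\P[G_{I'}\mid G_I]\le\exp\Bigl(-\tfrac12c_1Npw^3+2Nw^{10}+o(N)\Bigr)\le1.
\]

\paragraph{Distant Pairs: $\delta>\delta_0$} The variables $z_I$ and $z_{I'}$ are independent, and $D\ge1$. By~\eqref{eq:grad}, the four blocks of $\E[U_IU_{I'}^\top]$ therefore have norms at most $|\omega(r)|$, $|\omega'(r)|$, $|\omega'(r)|$ and $|\omega'(r)|+|\omega''(r)|$. Since $\alpha+(1-\alpha)r\ge0$, Lemma~\ref{lem:cov}(d) applies, and
\[
\|\E[U_IU_{I'}^\top]\|_2\le\rho:=5\epsilon_pr^2.
\]
The events $G_I$ and $G_{I'}$ are determined by $U_I$ and $U_{I'}$ respectively. By~\eqref{eq:hyper} and $\P[G_I]\ge e^{-NH}$, for large $p$,
\[
\P[G_I\cap G_{I'}]\le\P[G_I]^{2-2\rho}\le\P[G_I]^2e^{10\epsilon_pHNr^2}\le\P[G_I]^2\,T,\qquad T:=e^{\alpha(1-\alpha)^2Nr^2}.
\]
Now let $I'$ be uniformly random. Since $|I\cap I'|-k^2/N=rN\alpha(1-\alpha)$, Hoeffding's inequality gives $\P[T\ge x]\le2x^{-2}$ for $x>1$. Hence $\E T\le3$. Distant pairs thus contribute at most $3(\E Y)^2$ to $\E[Y^2]$.

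\paragraph{Conclusion} Adding the diagonal and the three ranges,
\[
\E[Y^2]\le3\E Y+3(\E Y)^2\le6(\E Y)^2.
\]
By Cauchy--Schwarz, $\P[\max_I\Psi(y_I)\ge E]\ge\P[Y\ge1]\ge\frac16>e^{-2}$. Borell--TIS with $u=2$ then forces $\E\max_I\Psi(y_I)\ge E-2$. \qed

\subsection{Proof of Corollary~\ref{cor:gs}}
We have $H/\alpha=(1+f(\alpha))\log(1/\alpha)$, where
\[
f(\alpha):=\frac{\alpha^{-1}\log\frac1{1-\alpha}}{(1-\alpha)^{-1}\log\frac1\alpha}.
\]
The numerator is $\sum_{n\ge1}\alpha^{n-1}/n$, and the denominator is the same series at $1-\alpha$. So $f$ increases strictly from $0$ to $\infty$, and $\alpha_*$ is the unique solution of $f(\alpha)=3$. Thus $H/(4\alpha)<\log(1/\alpha)$ exactly when $\alpha<\alpha_*$. At $\alpha=\alpha_*$ the exponents agree, and the factor $p^{-1/2}$ makes the second term smaller. This proves (a).

By Theorem~\ref{thm:gs}, for large $p$ the relative error lies w.h.p.\ in $[\Delta_p/2,2\Delta_p]$, and $\Delta_p=e^{-\kappa(\alpha)p+O(\log p)}$. Fix $\eta\in(0,1)$ and let $\epsilon$ be small. The error is then below $\epsilon$ for all $p\ge(1+\eta)\log(1/\epsilon)/\kappa(\alpha)$. It is above $\epsilon$ at $p=\lfloor(1-\eta)\log(1/\epsilon)/\kappa(\alpha)\rfloor$. This proves (b). \qed

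\subsection{Proof of Theorem~\ref{thm:ogp}}
Put $L:=\log(N/k)$. Under Assumption~\ref{as:sub}, $L\to\infty$ and $\log\binom Nk=(1+o(1))kL$. Hence $k^p\Emax=(1+o(1))k^{p/2}\sqrt{2pkL}$.

\begin{lemma}\label{lem:linear}
Suppose $n/b\to\infty$. Let $X$ be a centered Gaussian process with unit variances, indexed by $p$-tuples $(J_s)$ of $b$-subsets of an $n$-element set. Suppose its covariances are at most $\frac1{pb}\sum_s|J_s\cap J_s'|$. Then $\max X\ge(1-o(1))\sqrt{2pb\log(n/b)}$ w.h.p.
\end{lemma}
\begin{proof}
By Sudakov--Fernique, $\E\max X$ is at least the expected maximum of $(pb)^{-1/2}\sum_s\sum_{i\in J_s}g_{s,i}$, where the $g_{s,i}$ are i.i.d.\ standard normal. In each mode, form $b$ disjoint groups of size $\lfloor n/b\rfloor$ and select the largest $g_{s,i}$ in each group. This gives expectation $(1-o(1))\sqrt{2pb\log(n/b)}$. Now apply Borell--TIS.
\end{proof}

\paragraph{Part (a)} Let $k_0:=\lfloor\nu k\rfloor$ and $k_1:=k-k_0$. Fix disjoint blocks $B_0,\dots,B_m\subset[N]$ of size $n=\lfloor N/(m+1)\rfloor$. Note that $\log(n/k_0)$ and $\log(n/k_1)$ are both $(1+o(1))L$.

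Choose $k_0$-subsets $C_1,\dots,C_p\subset B_0$ that maximize the sum of $\A$ over $C_1\times\cdots\times C_p$. A product of numbers in $[0,1]$ is at most their mean, so Lemma~\ref{lem:linear} applies. W.h.p.\ this sum is at least
\[
(1-o(1))\,k_0^{p/2}\sqrt{2pk_0L}=\bigl(\nu^{\frac{p+1}2}-o(1)\bigr)k^p\Emax.
\]
Condition on the entries indexed by $B_0^p$, and fix $\ell\in[m]$. For $k_1$-subsets $J_1,\dots,J_p\subset B_\ell$, consider the sum of $\A$ over $\prod_s(C_s\cup J_s)\setminus\prod_sC_s$. It uses none of the conditioned entries, and it has variance $k^p-k_0^p$. For two such tuples, put $\bar q:=\frac1{pk_1}\sum_s|J_s\cap J_s'|\in[0,1]$. By AM--GM and convexity, their covariance is
\[
\prod_s\bigl(k_0+|J_s\cap J_s'|\bigr)-k_0^p\le(k_0+k_1\bar q)^p-k_0^p\le\bar q\,(k^p-k_0^p).
\]
By Lemma~\ref{lem:linear}, w.h.p.\ some tuple $(J_s^{(\ell)})$ has sum at least
\[
(1-o(1))\sqrt{k^p-k_0^p}\,\sqrt{2pk_1L}=\Bigl(\sqrt{(1-\nu)(1-\nu^p)}-o(1)\Bigr)k^p\Emax.
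\]
Since $m$ is fixed, this holds for all $\ell$ simultaneously w.h.p. Set $I_s^{(\ell)}:=C_s\cup J_s^{(\ell)}$. Each of the $m$ subtensors has average at least $(\Gamma(\nu)-o(1))\Emax$. Every pairwise overlap equals $k_0/k$, which lies in $[\nu_1,\nu_2]$ for large $k$.

\paragraph{Part (b)} Fix $\cI^{(1)}$. Any other set $I_s^{(\ell)}$ is determined by its intersection with $I_s^{(1)}$ and by at most $(1-\nu_1)k$ further indices. This leaves at most
\[
2^k\Bigl(\frac{eN}{(1-\nu_1)k}\Bigr)^{(1-\nu_1)k}=\binom Nk^{1-\nu_1+o(1)}
\]
choices for that set. For a fixed admissible $m$-tuple and fixed $\tau_1,\dots,\tau_m$, the $m$ normalized sums are standard normal with correlations at most $\nu_2^p$. Their total has variance at most $m(1+(m-1)\nu_2^p)$. For the tuple to lie in $S_\gamma$, this total must be at least $m\gamma\sqrt{2p\log\binom Nk}$. A union bound gives $\P[S_\gamma\ne\varnothing]\le\binom Nk^{\chi+o(1)}$, where
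\[
\chi=cm+p\Bigl(1+(m-1)(1-\nu_1)-\frac{m\gamma^2}{1+(m-1)\nu_2^p}\Bigr).
\]
If $\gamma>\Gamma_m(\nu)$, then $\chi<0$ when $\nu_1,\nu_2$ are close to $\nu$ and $c$ is small.

\paragraph{Part (c)} Parts (a) and (b) give
\[
\min_{\nu\in[0,1]}\Gamma(\nu)\le\gOGP(p)\le\inf_{m\ge2,\ \nu\in(0,1)}\Gamma_m(\nu).
\]
Apply Cauchy--Schwarz on $[0,\nu]$ and on $[\nu,1]$. The integrand below is nowhere locally constant, so for every $\nu\in[0,1]$,
\[
\frac{2\sqrt p}{p+1}=\int_0^1\sqrt{pt^{p-1}}\,dt<\sqrt{\nu\cdot\nu^p}+\sqrt{(1-\nu)(1-\nu^p)}=\Gamma(\nu).
\]
As $\Gamma$ is continuous, this proves the first claim.

For $p=2$, we have $\Gamma'(\nu)=\frac32\sqrt\nu-\frac{1+3\nu}{2\sqrt{1+\nu}}$. This has the sign of $9\nu(1+\nu)-(1+3\nu)^2=3\nu-1$. Hence $\min\Gamma=\Gamma(\frac13)=\frac5{3\sqrt3}$. Since $\Gamma_2(\frac13)^2=\frac{25}{27}$, the two bounds coincide.

Finally, fix $\eta\in(0,1)$ and let $p\to\infty$. If $1-\nu\le(1-\eta)\frac{\log p}p$, then
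\[
\Gamma(\nu)\ge\nu^{\frac{p+1}2}\ge(1-o(1))p^{-\frac{1-\eta}2}\gg\sqrt{\frac{\log p}p}.
\]
Otherwise $\nu^p\le p^{-(1-\eta)}$, and $\Gamma(\nu)^2\ge(1-\eta-o(1))\frac{\log p}p$. For the upper bound, take $m=p$ and $1-\nu=(1+\eta)\frac{\log p}p$. Then $(m-1)\nu^p\le p^{-\eta}$, so $\Gamma_m(\nu)^2\le(1+\eta+o(1))\frac{\log p}p$. Letting $\eta\to0$ completes the proof. \qed

\begin{thebibliography}{EMPZ25}
\bibitem[AT07]{AT} R.~J. Adler and J.~E. Taylor, \emph{Random fields and geometry}, Springer, 2007.

\bibitem[BDN17]{BDN} S.~Bhamidi, P.~S. Dey, and A.~B. Nobel, \emph{Energy landscape for large average submatrix detection problems in Gaussian random matrices}, Probab. Theory Related Fields \textbf{168} (2017), 919--983.

\bibitem[BGG25]{BGG} S.~Bhamidi, D.~Gamarnik, and S.~Gong, \emph{Finding a dense submatrix of a random matrix. Sharp bounds for online algorithms}, arXiv:2507.19259.

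\bibitem[BS25]{BS} E.~Bates and Y.~Sohn, \emph{Balanced multi-species spin glasses}, arXiv:2507.06522.

\bibitem[Der81]{Der} B.~Derrida, \emph{Random-energy model: An exactly solvable model of disordered systems}, Phys. Rev. B \textbf{24} (1981), 2613--2626.

\bibitem[EKPZ24]{EKPZ} V.~Erba, F.~Krzakala, R.~P\'erez Ortiz, and L.~Zdeborov\'a, \emph{Statistical mechanics of the maximum-average submatrix problem}, J. Stat. Mech. (2024), 013403.

\bibitem[EMPZ25]{EMPZ} V.~Erba, N.~Malo Kupferschmid, R.~P\'erez Ortiz, and L.~Zdeborov\'a, \emph{The maximum-average subtensor problem: equilibrium and out-of-equilibrium properties}, arXiv:2506.15400.

\bibitem[Fri90]{Fri} A.~M. Frieze, \emph{On the independence number of random graphs}, Discrete Math. \textbf{81} (1990), 171--175.

\bibitem[Gar85]{Gar} E.~Gardner, \emph{Spin glasses with $p$-spin interactions}, Nuclear Phys. B \textbf{257} (1985), 747--765.

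\bibitem[GL18]{GL} D.~Gamarnik and Q.~Li, \emph{Finding a large submatrix of a Gaussian random matrix}, Ann. Statist. \textbf{46} (2018), 2511--2561.

\bibitem[GM84]{GM} D.~J. Gross and M.~M\'ezard, \emph{The simplest spin glass}, Nuclear Phys. B \textbf{240} (1984), 431--452.

\bibitem[HK25]{HK} A.~Hegade K.~R. and E.~C. K{\i}z{\i}lda\u{g}, \emph{Large average subtensor problem: Ground-state, algorithms, and algorithmic barriers}, arXiv:2506.17118.

\bibitem[Hoe63]{Hoe} W.~Hoeffding, \emph{Probability inequalities for sums of bounded random variables}, J. Amer. Statist. Assoc. \textbf{58} (1963), 13--30.

\bibitem[Iss24]{Iss} V.~Issa, \emph{Existence and uniqueness of permutation-invariant optimizers for Parisi formula}, preprint, 2024.

\bibitem[K{\i}z23]{Kiz} E.~C. K{\i}z{\i}lda\u{g}, \emph{Sharp thresholds for the overlap gap property: Ising $p$-spin glass and random $k$-SAT}, arXiv:2309.09913.

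\bibitem[MP26]{MP} E.~M. Malatesta and G.~Perrupato, \emph{A quenched theory of multi-overlap gaps}, arXiv:2612.40596.

\bibitem[Nel73]{Nel} E.~Nelson, \emph{The free Markoff field}, J. Funct. Anal. \textbf{12} (1973), 211--227.

\bibitem[Sto26]{Sto} M.~Stojnic, \emph{RDT based upper bounds on the largest average submatrix values}, arXiv:2609.18312.

\bibitem[Sub17]{Sub} E.~Subag, \emph{The complexity of spherical $p$-spin models---a second moment approach}, Ann. Probab. \textbf{45} (2017), 3385--3450.

\bibitem[Tal00]{Tal} M.~Talagrand, \emph{Rigorous low-temperature results for the mean field $p$-spins interaction model}, Probab. Theory Related Fields \textbf{117} (2000), 303--360.
\end{thebibliography}

\end{document}
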